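# The Price of Hidden Genealogy in Differentially Private Learning of Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The events of a Hawkes process fall into family trees, and hiding a person means hiding a whole tree. Ghassemi et al. proposed this notion of privacy and gave upper bounds in which a learner who cannot see the trees pays extra logarithmic factors. We determine the minimax cost. For any fixed number of event types and any log-convex kernel with a finite moment of some positive order, the optimal error after time $T$ under $(\epsilon,\gamma)$-random differential privacy has order $\min\{1,\,T^{-1/2}+B/(\epsilon T)\}$. If the trees are observed, $B=1$. If they are hidden, $B$ solves an explicit equation in the kernel. It has order $\sqrt{\log(1/\gamma)}$ for exponential kernels and $\log(1/\gamma)$ for power laws, although tree sizes have the same distribution in both cases. This law holds from stretched-exponentially small $\gamma$ up to any power of $T$ below $T^{-1/2}$. At any power above $T^{-1/2}$, a deterministic estimator attains the non-private rate with $\epsilon=0$.

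## 1 Introduction

Infections, trades and online posts are recorded as sequences of time-stamped events in which one event provokes others. The Hawkes process [1] is the basic model for such data. Its events split into *clusters*, each made of an immigrant and its descendants [2]. The records usually show when each event occurred but not what caused it.

Deleting a person's own event does not hide that person, because the events they triggered remain. Ghassemi, Kreačić, Dalmasso, Potluru, Balch and Veloso [3] therefore required the output to be insensitive to the deletion of a whole cluster, except with probability $\gamma$ over the data. They separated *relation-aware* learners from *relation-unaware* ones, who do not know the clusters. For the latter they calibrated noise to the largest cluster, which has $O(\log T)$ events. The privacy term in their error bound has order $(\log T)^{5/2}/(\sqrt\gamma\,\epsilon T)$, and they gave no lower bound.

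Two questions remained. Must a learner pay for not knowing the clusters? If so, does cluster size set the price? We answer yes to the first and no to the second. There are three contributions.

1. We show that a relation-unaware mechanism which protects single clusters also protects large families of clusters *with the same* $\epsilon$ (Section 4). This holds for every statistical task.
2. We construct a private estimator for multivariate Hawkes processes whose noise depends on how clusters spread in time (Section 5). Except at very small $\epsilon$, it can be made private on every input.
3. We prove matching lower bounds for both kinds of learner, which give the *cost of privacy* up to constants (Theorem 6). In the model of [3], the optimal privacy terms are $1/(\epsilon T)$ and $\sqrt{\log(1/\gamma)}/(\epsilon T)$. We also locate the exponent of $\gamma$ at which noise stops being necessary.

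Complete proofs are in the appendix.

### 1.1 Related work

Differential privacy (DP) is due to Dwork et al. [4], and random DP to Hall et al. [5]. The closest work is [3]. Zuo et al. [6] privately estimate Hawkes processes when neighboring datasets differ in one event. Kellaris et al. [7] protect windows of a stream, and Song et al. [8] treat correlated records. We know of no earlier lower bound for hidden clusters.

In user-level DP, where ownership of records is known, a block of $m$ records can be protected at cost about $\sqrt m$ [9, 10]. Zhao et al. [11] do this with a Huber estimator and smooth sensitivity [12]. Our estimator follows their template at each block length. What we add is a mixture of block lengths dictated by the kernel, and an analysis that permits a constant clipping level. We identify the parameters through the usual least-squares equations [13].

Private lower bounds often count the edits needed to couple two distributions [14]. Under random DP the intermediate datasets must also be typical. We arrange this with the bracket matching behind symmetric chain decompositions [15] and Burke's theorem [16]. We also use a spine decomposition in the style of [17], and a Poisson form of Talagrand's isoperimetric inequality [18]; see [19] for a related gradient estimate. The idea that randomness in the data can replace noise appears in [20].

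## 2 Preliminaries

**Hawkes processes.** An event $v$ has a time $t_v$, a type $i_v\in\{1,\dots,D\}$ and an observed mark $z_v$ that measures its fertility. Marks are i.i.d. with mean one and are drawn independently of the past. We study the stationary process with intensities
$$\lambda_i^*(t)=\mu_i+\sum_{v:\,t_v<t}\alpha_{i\,i_v}\,z_v\,g(t-t_v).\tag{1}$$
The kernel $g$ and the mark law are known. The parameter $\theta=(\mu,\alpha)$ lies in a compact convex set $\Theta$ with nonempty interior. On $\Theta$, all entries are positive and $\alpha$ has spectral radius below one. The model of [3] has $D=1$, $z\equiv1$ and $g(t)=e^{-t}$.

Immigrants of type $i$ arrive at rate $\mu_i$, and event $v$ has type-$i$ children at rate $\alpha_{i\,i_v}z_vg(t-t_v)$. The resulting rooted trees are the clusters. They form a Poisson process, whose intensity measure we call $\nu_\theta$. Let $\Pi$ be the set of clusters that meet $(0,T]$. Let $N(\Pi)$ be the set of their events in $(0,T]$, with the tree structure erased.

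**Assumptions.** Fix $\kappa>0$ with $\kappa\ne1/2$, and an even integer $q>6+6/|2\kappa-1|$. The exponent $\kappa$ will control $\gamma$.

- **(A1)** The kernel $g$ is a positive, continuous, log-convex probability density on $[0,\infty)$, and $\int t^ag(t)\,dt<\infty$ for some $a\in(0,1/4]$.
- **(A2)** Marks are bounded away from zero. Either (a) they have an exponential moment, or (b) $g(t)=\beta e^{-\beta t}$ and $\mathbb Ez^{q+1}<\infty$.

Case (b) allows superspreaders. By (A1), the function
$$\phi(t)=\log\frac{g(0)}{g(t)}$$
is concave and increasing, with $\phi(0)=0$.

Constants $c$, and those implicit in $\lesssim$ and $\asymp$, depend only on the model, $a$, $\kappa$ and $q$. Unnumbered constants may change between occurrences. Throughout, $T$ exceeds such a constant.

**Differential privacy.** For laws on a standard Borel space, write $P\approx_\epsilon Q$ if $P(O)\le e^\epsilon Q(O)$ and $Q(O)\le e^\epsilon P(O)$ for all measurable $O$. A mechanism $\mathfrak M$ is $\epsilon$-DP for a relation $\sim$ if $N\sim N'$ implies $\mathfrak M(N)\approx_\epsilon\mathfrak M(N')$.

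## 3 Estimating the parameters without privacy

As in [3], we summarize the sequence bin by bin.

**Lemma 1.** There are constants $\Delta\ge1$, $c_0>0$ and $d$, and a function $y$ from event sequences on $(0,\Delta]$ to $[0,1]^d$, such that $m(\theta)=\mathbb E_\theta\,y$ satisfies
$$c_0|\theta-\theta'|\le|m(\theta)-m(\theta')|\lesssim|\theta-\theta'|\qquad(\theta,\theta'\in\Theta).$$

Let $Y_k$ be $y$ applied to the shifted bin $((k-1)\Delta,k\Delta]$. Matching the average of the $Y_k$ to $m(\theta)$ gives expected error $O(T^{-1/2})$, by Lemma 4 in the appendix. Lemma 5 shows that no estimator has a better rate. This familiar rate is our baseline.

## 4 DP modeling of hidden clusters

**Definition 1.** A relation-unaware mechanism $\mathfrak M$ receives only $N(\Pi)$. It is *$(\epsilon,\gamma)$-private* if, for every $\theta\in\Theta$,
$$\mathbb P_\theta\Big(\mathfrak M(N(\Pi))\approx_\epsilon\mathfrak M(N(\Pi-C))\ \text{ for all }C\in\Pi\Big)\ge1-\gamma .$$
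A relation-aware mechanism is also told which observed events are immigrants, and the parent–child links among observed events. Its privacy is defined in the same way.

This is the notion of [3], with all clusters protected simultaneously, as in their analysis. Our main regime is
$$\kappa>\tfrac12,\qquad e^{-T^a}\le\gamma\le T^{-\kappa},\qquad0<\epsilon\le1,\qquad L:=\log(1/\gamma).\tag{2}$$

**Definition 2.** The *spread* of a set $F$ of events with times $t_1\le\dots\le t_k$ is
$$\operatorname{sp}(F)=\sum_{l<k}\phi(t_{l+1}-t_l).$$
The *cost* of a family of clusters is the number of clusters plus the spread of their roots.

**Lemma 2.** Under (2), there is a constant $c_1$ such that, with probability at least $1-\gamma/2$, every subset of every cluster in $\Pi$ has spread at most $c_1L$.

Write $N\sim N'$ if the symmetric difference of $N$ and $N'$ has spread at most $c_1L$. By Lemma 2, $\epsilon$-DP for $\sim$ implies $(\epsilon,\gamma)$-privacy. The next theorem is a partial converse.

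**Theorem 1.** Let $\mathfrak M$ be relation-unaware and $(\epsilon,\gamma)$-private, and let $x\ge1$. For every $\theta$, with probability at least $1-c\,e^{cx}T^{1/q}\gamma^{1-1/q}$,
$$\mathfrak M(N(\Pi))\approx_\epsilon\mathfrak M(N(\Pi-S))$$
for every $S\subset\Pi$ that is a single cluster, or is rooted in $(0,T]$ and has cost at most $x$.

*Proof sketch.* Make each root of $S$ a child of the previous root. This merges $S$ into one cluster without changing the data, and the merged genealogy is not much less likely. See Appendix A.4.

For the exponential kernel under (2), families of order $L$ clusters rooted in a window of length of order $L$ are thus protected at level $\epsilon$. Deleting them one at a time would give only a level of order $\epsilon L$.

When $\gamma$ is large, on the other hand, Definition 1 asks very little.

**Theorem 2.** Let $\kappa<1/2$ and $\gamma\ge T^{-\kappa}$. There is a deterministic, relation-unaware, $(0,\gamma)$-private estimator with $\sup_\theta\mathbb E_\theta|\hat\theta-\theta|\lesssim T^{-1/2}$.

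*Proof sketch.* Round a few monotone statistics to multiples of $\sqrt T$. They rarely fall near a rounding boundary. See Appendix A.5.

The relation-unaware analysis in [3] assumes $T\ge(\mu e^2/\gamma)^{5/2}$, so it lies within the range of Theorem 2.

## 5 Private estimation of the parameters

From now on we assume (2). Define the *price* $B\ge1$ by
$$B\,K(B)=L,\qquad K(b)=1+\int_1^b\frac{\phi(x^2)}{x^2}\,dx .\tag{3}$$
Concavity of $\phi$ gives $\sqrt L\lesssim B\le L$.

**Block statistics.** Let $J=\lfloor\log_2B\rfloor$. Let $\bar\phi$ interpolate $\phi$ linearly at $0,1,4,\dots,4^J$ and be constant afterwards. It is concave and nondecreasing, so there are $w_j\ge0$ with
$$\bar\phi(t)=\sum_{j=0}^Jw_j\min(t,4^j).$$
Put $Z=\sum_j2^jw_j$ and $p_j=2^jw_j/Z$.

At scale $j$, group the bins into $n_j=\lfloor T/(4^j\Delta)\rfloor$ blocks $I$ of $4^j$ consecutive bins. Note that $n_j\asymp4^{-j}T\gtrsim\sqrt T$. Let $\psi$ clip to $[-R,R]$, where $R$ is a large constant. Separately in each of the $d$ coordinates, set
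$$X_I=2^{-j}\sum_{k\in I}Y_k,\qquad\Psi_j(x)=\frac1{n_j}\sum_I\psi(X_I-x),\qquad U=\sum_{j=0}^Jp_j2^{-j}\hat x_j,\tag{4}$$
where $\hat x_j$ is the smallest zero of $\Psi_j$ in $[0,2^j]$. Thus $U\in[0,1]^d$. For the exponential kernel $p_J=1$, and $U$ is a single Huber estimator on blocks of length of order $L$.

**Sensitivity.** Define the margin
$$H(N)=\min\Big(\max_{x_0}\#\{I:|X_I-x_0|\le R/4\}-\tfrac34n_j\Big)_+,$$
where the minimum is over scales and coordinates. Let $b_*=2+2c_1L/\phi(1)$.

**Lemma 3.** If $N\sim N'$, then $|H(N)-H(N')|\le b_*$. If also $H(N)>0$, then
$$\|U(N)-U(N')\|_\infty\le\sigma_0:=c_2B/T$$
for a constant $c_2\ge1$.

**The private estimator.** Let $\zeta\in\mathbb R^d$ have independent coordinates with density $(1+|x|)^{-3}$. Let $u(\theta)$ be the value of $U$ when each $\Psi_j$ is replaced by $\mathbb E_\theta\Psi_j$. Set
$$\tilde U=U+\frac{6d\,\sigma}{\epsilon}\,\zeta,\qquad\hat\theta\in\arg\min_{\vartheta\in\Theta}|u(\vartheta)-\tilde U|.\tag{5}$$

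**Theorem 3.**

(a) With $\sigma=\sigma_0$, the estimator (5) is $(\epsilon,\gamma)$-private.

(b) With $\sigma=\max\{\sigma_0,\ e^{-\epsilon H(N)/(4db_*)}\}$, it is $\epsilon$-DP for $\sim$ on all inputs.

Part (b) does not require the data to follow a Hawkes process.

### 5.1 Sample complexity under privacy

**Theorem 4.** Estimator (a) satisfies
$$\sup_\theta\mathbb E_\theta|\hat\theta-\theta|\lesssim\frac1{\sqrt T}+\frac B{\epsilon T}.$$
So does estimator (b) if $\epsilon T\ge c_3LB^2\log T$, for a large constant $c_3$. There is also a relation-aware $(\epsilon,0)$-private estimator that satisfies the bound with $1$ in place of $B$.

*Proof sketch.* Clipping at a constant level biases $U$. The bias has a small Lipschitz constant in $\theta$ at every scale, so inverting $u$ removes it. See Appendix A.7.

### 5.2 The exact cost of privacy

**Theorem 5.** Suppose a relation-unaware $(\epsilon,\gamma)$-private test distinguishes $\theta,\theta'\in\Theta$ with both error probabilities at most $1/10$. Then
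$$|\theta-\theta'|\gtrsim\frac1{\sqrt T}+\frac B{\epsilon T}.$$
For relation-aware tests, the same holds with $1$ in place of $B$.

*Proof sketch.* We delete clusters at the ladder times of a random walk, which keeps the remaining configuration typical. The gaps between ladder times have tail $t^{-1/2}$, so $B$ successive deletions typically cost $O(BK(B))=O(L)$. By Theorem 1, together they incur privacy loss only $O(\epsilon)$. See Appendices A.8 and A.9.

Theorems 4 and 5 give our main result.

**Theorem 6.** Under (A1), (A2) and (2), the minimax risk over $(\epsilon,\gamma)$-private estimators is
$$\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta-\theta|\asymp
\begin{cases}\min\Big\{1,\ \dfrac1{\sqrt T}+\dfrac1{\epsilon T}\Big\}&\text{for relation-aware learners,}\\[3mm]
\min\Big\{1,\ \dfrac1{\sqrt T}+\dfrac B{\epsilon T}\Big\}&\text{for relation-unaware learners.}\end{cases}$$
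The same rates hold for each single entry $\mu_i$ or $\alpha_{ij}$.

Within (2), a relation-unaware learner therefore reaches a small error $\xi$ exactly when $T\gtrsim\xi^{-2}+B/(\epsilon\xi)$. Privacy leaves the rate unchanged exactly when $\epsilon\gtrsim B/\sqrt T$. By Theorem 2, the exponent $1/2$ in (2) cannot be lowered.

**Remark.** The lower bound uses only that $P\approx_\epsilon Q$ bounds the total variation distance by $\epsilon$. It therefore also covers the approximate-DP version of Definition 1 with $\delta\le\epsilon$.

## 6 Examples

Solving (3) gives the following prices.

| Kernel $g(t)$, up to normalization | Order of $B$ |
|---|---|
| $e^{-\beta t}$, or a finite mixture of exponentials | $\sqrt L$ |
| $e^{-t^b}$ with $1/2<b<1$ | $L^{1/(2b)}$ |
| $e^{-\sqrt t}$ | $L/\log L$ |
| $e^{-t^b}$ with $0<b<1/2$ | $L$ |
| $(1+t)^{-1-b}$ with $b>0$ | $L$ |

Without marks, the largest cluster that must be protected has order $L$ events in every row. A price equal to this size is therefore optimal precisely when $\int_1^\infty\phi(t)\,t^{-3/2}dt<\infty$.

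With superspreaders the gap is polynomial. Take the exponential kernel and Pareto marks of index $p>q+1$. A cluster of order $(T/\gamma)^{1/p}$ events then appears with probability at least $\gamma$, and noise calibrated to cluster size pays that factor. The optimal price remains $\sqrt{\log(1/\gamma)}$.

## 7 Conclusion and Discussion

A learner who cannot see the genealogy must protect every set of events that could plausibly be a cluster. The resulting cost is given by (3) and is set by the tail of the kernel. Meaningful use of random DP in this setting also requires $\gamma$ below about $T^{-1/2}$.

Our constants depend on $D$ and on the distance to criticality, and we assume that $g$ is known. We have not studied the cost of computing $u(\theta)$ or the numerical performance of (5). Growing dimension, nearly critical processes and unknown kernels remain open for hidden clusters.

## A Appendix

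### A.1 Size and spread of clusters: proof of Lemma 2

Write $|C|$ for the number of events of $C$, and $\|C\|=\sum_{v\in C}(1+z_v)$. Let $\mathbb E_i$ refer to a cluster with a type-$i$ root at time $0$. Given its tree, types and marks, the parent–child delays are i.i.d. with density $g$. We claim that for some $s>0$, uniformly on $\Theta$,
$$\mathbb E_i\|C\|^{q+1}+\mathbb E_ie^{2s\operatorname{sp}(C)}\lesssim1 .$$

Since $\phi$ is subadditive, spread increases under inclusion. Clusters increase stochastically with $\alpha$, and by compactness finitely many subcritical matrices dominate all $\alpha$ in $\Theta$. So it suffices to treat one subcritical $\alpha$.

Cut the cluster after $n$ generations. Raise the recursion $\|C\|=1+z+\sum\|C'\|$, where $C'$ runs over the children's subtrees, to a power $k\le q+1$. By induction on $k$, the vectors of $k$th moments satisfy $M_n\le\alpha^\top M_{n-1}+c$. Hence they stay bounded.

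In case (A2a), $|C|$ is the total progeny of a subcritical branching process with exponential offspring moments, so it has an exponential moment. For points on a line, the sorted path is a minimum spanning tree under any increasing edge cost. Hence $\operatorname{sp}(C)$ is at most the sum of $\phi$ over the delays. Monotonicity and (A1) give $g(t)\lesssim t^{-1-a}$. Thus $\int e^{2s\phi}g=g(0)^{2s}\int g^{1-2s}\to1$ as $s\to0$, and the claim follows.

In case (A2b), $\operatorname{sp}(C)=\beta\max_vt_v$. The mean $\mathbb E_i\sum_ve^{2s\beta t_v}$ is a column sum of $\sum_k(\alpha/(1-2s))^k$, which is finite for small $s$. This proves the claim.

The shifts of $C$ that meet an interval $I$ have Lebesgue measure at most $|C||I|$. With Cauchy–Schwarz, this gives
$$\int_{C\text{ meets }I}\big(\|C\|^q+e^{s\operatorname{sp}(C)}\big)\,\nu_\theta(dC)\lesssim|I|.\tag{6}$$
The expected number of clusters in $\Pi$ with spread above $c_1L$ is therefore $O(T\gamma^{sc_1})$. Since $T\le\gamma^{-2}$, Lemma 2 follows. ∎

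We record two further bounds. First, $\min(t_v,T)\le T^{1-a}t_v^a$, and the conditional mean of $t_v^a$ given the marked tree is $O(|C|)$. Hence
$$\int_{\substack{C\text{ meets }(0,T]\\\text{root time}\le0}}\|C\|\,d\nu_\theta\le\sum_i\mu_i\,\mathbb E_i\Big[\|C\|\sum_{v\in C}\min(t_v,T)\Big]\lesssim T^{1-a}.\tag{7}$$

Second, intervals of length $\ell$ that meet a set $F$ lie in its $\ell$-neighborhood. Comparing lengths, the number of disjoint such intervals is at most
$$2+2\sum_l\min\{(t_{l+1}-t_l)/\ell,\,1\}.\tag{8}$$
For $\ell\ge1$ this is at most $b(F):=2+2\operatorname{sp}(F)/\phi(1)$, because $\min(t,1)\le\phi(t)/\phi(1)$.

### A.2 Tools for Poisson processes

Write $\nabla_Cf(\omega)=f(\omega+C)-f(\omega)$ and $\nabla^-_Cf(\omega)=f(\omega)-f(\omega-C)$. We use the Mecke formula
$$\mathbb E\sum_{C\in\Pi}h(\Pi,C)=\int\mathbb E\,h(\Pi+C,C)\,\nu(dC)$$
and its iterated form [21, Chapter 4]. In such formulas $\nu$ is restricted to clusters meeting $(0,T]$.

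**Lemma 4.** Let $f$ be bounded, with $|\nabla_Cf|\le\varsigma\,b(C)\mathbf 1\{C\text{ meets }I\}$ for some $\varsigma\le1$. Then $\operatorname{Var}f\lesssim\varsigma^2|I|$, and $\log\mathbb Ee^{t(f-\mathbb Ef)}\lesssim t^2\varsigma^2|I|$ for $|t|$ below a constant.

*Proof.* Wu's inequality [22] states that
$$\operatorname{Ent}(e^f)\le\mathbb E\Big[e^f\int\chi(\nabla_Cf)\,d\nu\Big],\qquad\chi(x)=xe^x-e^x+1.$$
We have $\chi(x)\le x^2e^{|x|}$. So (6) gives $\operatorname{Ent}(e^{tf})\lesssim t^2\varsigma^2|I|\,\mathbb Ee^{tf}$ for small $|t|$. Equivalently, the derivative of $t^{-1}\log\mathbb Ee^{tf}$ is $O(\varsigma^2|I|)$. Integrating gives the second bound, and $t\to0$ gives the first. ∎

With respect to a measure that does not depend on $\theta$, the density of $\nu_\theta$ is
$$\ell_\theta(C)=\mu_{i(C)}\prod_{i,j}\alpha_{ij}^{\,n_{ij}(C)}e^{-\alpha_{ij}z_j(C)}.$$
Here $i(C)$ is the root type, $n_{ij}$ counts type-$i$ children of type-$j$ parents, and $z_j$ is the sum of the type-$j$ marks. The score $s_\theta=\partial_\theta\log\ell_\theta$ is invariant under time shifts and satisfies $|s_\theta(C)|\lesssim\|C\|$.

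**Lemma 5.** If $f$ depends only on the clusters meeting $I$, then
$$|\mathbb E_\theta f-\mathbb E_{\theta'}f|\lesssim\sqrt{|I|}\;|\theta-\theta'|\,\big(\mathbb E_\theta f^2+\mathbb E_{\theta'}f^2\big)^{1/2}.\tag{9}$$
If $f$ is a bounded function of $\Pi$ and $\theta_t=\theta+t(\theta'-\theta)$, then
$$\mathbb E_{\theta'}f-\mathbb E_\theta f=\int_0^1\mathbb E_{\theta_t}\sum_{C\in\Pi}\langle s_{\theta_t}(C),\theta'-\theta\rangle\,\nabla_C^-f(\Pi)\,dt.\tag{10}$$

*Proof.* The squared Hellinger distance between two Poisson laws is at most that between their intensity measures. Restrict both measures to clusters meeting $I$, and differentiate $\sqrt{\ell_{\theta_t}}$ in $t$. By Cauchy–Schwarz and (6), their squared distance is $O(|I||\theta-\theta'|^2)$. Another use of Cauchy–Schwarz gives (9).

The likelihood of $\Pi$ is proportional to $e^{-|\nu_\theta|}\prod_{C\in\Pi}\ell_\theta(C)$, where $|\nu_\theta|$ is the total mass. Its score is $\sum_Cs_\theta(C)-\int s_\theta\,d\nu_\theta$. Integrate the derivative along the segment, using (6) to justify Fubini's theorem. Applying the Mecke formula to the second term of the score gives (10). ∎

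**Lemma 6.** For bounded $f$,
$$\mathbb E|f-\mathbb Ef|\le\pi\,\mathbb E\Big(\sum_{C\in\Pi}(\nabla_C^-f)^2\Big)^{1/2}.$$

*Proof.* Form $\Pi_t$ by keeping each $C\in\Pi$ according to an independent Bernoulli($t$) variable $\xi_C$, and adding an independent Poisson process of intensity $(1-t)\nu$. Let $P_th=\mathbb E[h(\Pi_t)\mid\Pi]$. The covariance identity [21, Chapter 20] reads
$$\operatorname{Cov}(f,h)=\int_0^1\!\!\int\mathbb E[\nabla_Cf\cdot P_t\nabla_Ch]\,\nu(dC)\,dt .$$
By the Mecke formula, the inner integral equals $\mathbb E\sum_{C\in\Pi}a_C\nabla^-_Cf$, where
$$a_C=\frac{\mathbb E[h(\Pi_t)(\xi_C-t)\mid\Pi]}{t(1-t)}.$$
Take $h=\operatorname{sign}(f-\mathbb Ef)$. Given $\Pi$, the variables $(\xi_C-t)/\sqrt{t(1-t)}$ are orthonormal, so Bessel's inequality gives $\sum a_C^2\le1/(t(1-t))$. Conclude with Cauchy–Schwarz and $\int_0^1(t(1-t))^{-1/2}dt=\pi$. ∎

### A.3 Bin statistics: proof of Lemma 1

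Let $\Phi_0=1$ and $\Phi_j(t)=\sum_{t_v<t,\ i_v=j}z_vg(t-t_v)$. View $\theta$ as the matrix $[\mu\ \alpha]$, so that $\lambda^*=\theta\Phi$. Then
$$A=\theta G,\qquad\text{where }A=\mathbb E_\theta[\lambda^*\Phi^\top],\quad G=\mathbb E_\theta[\Phi\Phi^\top].$$

Let $\Lambda=(\mathrm{Id}-\alpha)^{-1}\mu$ be the vector of event rates. Consider pair functions
$$h(v,v')=h_0(t_v-t_{v'})\,\mathbf 1\{i_v=i,\ i_{v'}=j\}\,z_v^{\,k}z_{v'},\qquad k\in\{0,1\}.$$
Separating pairs in different clusters from pairs in the same cluster, the mean of $\sum_{v\ne v'}h$ per unit time is
$$M_\theta(h)=\Lambda_i\Lambda_j\int h_0+\sum_l\mu_l\,\mathbb E_l\sum_{v\ne v'\in C}h(v,v').$$
By the score bound, $\theta\mapsto M_\theta(h)$ has Lipschitz constant $O(\|h_0\|_1+\|h_0\|_\infty)$.

We have $G_{00}=1$ and $A_{i0}=G_{i0}=\Lambda_i$. For $i,j\ge1$, the remaining entries are as follows.

- By the definition of intensity, $A_{ij}=M_\theta(h)$ with $k=0$ and $h_0=g\mathbf 1_{(0,\infty)}$.
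- Expanding the product, $G_{ij}=M_\theta(h)+\delta_{ij}\Lambda_i\,\mathbb Ez^2\int g^2$ with $k=1$ and $h_0(t)=\int_0^\infty g(s)g(s+|t|)\,ds$.

Childless immigrants of the different types form Poisson processes that are independent of each other and of all other clusters. So the covariance of $(\Phi_1,\dots,\Phi_D)$ is positive definite, and $G$ is invertible. By continuity, $G^{-1}$ is bounded on $\Theta$. From $(\theta-\theta')G=A-A'-\theta'(G-G')$ we obtain
$$|\theta-\theta'|\lesssim|\Lambda-\Lambda'|+\sum_h|M_\theta(h)-M_{\theta'}(h)|,\tag{11}$$
where the sum is over the $2D^2$ functions above.

On one bin, take the $D$ type counts and the $2D^2$ pair sums, all divided by $\Delta$. Their means are $\Lambda$ and the $M_\theta(h)$, with $h_0(t)$ replaced by $h_0(t)(1-|t|/\Delta)_+$. In both cases $0\le h_0(t)\le g(|t|)$. So the modified functions converge to $h_0$ in $L^1$ and $L^\infty$ as $\Delta\to\infty$. For a large constant $\Delta$, inequality (11) therefore holds for these means.

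These nonnegative statistics have uniformly bounded third moments, by (6) and $q\ge6$. Truncating them at a high level removes a part that is uniformly small in $L^2$. By (9), the mean of that part has an arbitrarily small Lipschitz constant. So (11) survives truncation at a large constant. Dividing by that constant gives $y$. The upper bound in Lemma 1 follows from (9). ∎

### A.4 Merging clusters: proof of Theorem 1

Call $S\subset\omega$ *exposed* in a configuration $\omega$ if $\mathfrak M(N(\omega))\not\approx_\epsilon\mathfrak M(N(\omega-S))$. The event $E_1$ that $\Pi$ has an exposed single cluster has probability at most $\gamma$. Let $E_2$ be the event that $E_1$ fails but some family rooted in $(0,T]$, with cost at most $x$, is exposed.

Let $S=\{C_1,\dots,C_k\}$ have root times $r_1<\dots<r_k$, root types $i_l$ and root marks $z_l$. Let $C_S$ be the tree obtained by making the root of $C_{l+1}$ a child of the root of $C_l$, for each $l<k$. Put
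$$W(S)=\prod_{l=2}^k\frac{\alpha_{i_li_{l-1}}\,z_{l-1}\,g(r_l-r_{l-1})}{\mu_{i_l}}\ \ge\ e^{-c\operatorname{cost}(S)}.$$

Given a root with time $r$, type $j$ and mark $z$, the subtrees of its children form a Poisson process. Its intensity has density $\alpha_{ij}zg(r'-r)/\mu_i$ with respect to $\nu_\theta$, at a subtree with root time $r'>r$ and root type $i$. Apply the Mecke formula successively along the path from the root to a vertex of generation $k-1$. For every $h\ge0$ this gives
$$\int_{r_1<\dots<r_k}h(C_S)\,W(S)\prod_{l=1}^k\nu_\theta(dC_l)=\int h(C)\,\#\{\text{vertices of }C\text{ in generation }k-1\}\,\nu_\theta(dC).\tag{12}$$

Suppose that $E_2$ occurs because of $S$. The configurations $\Pi$ and $\Pi-S+C_S$ produce the same event sequence. Hence $C_S$ is exposed in the latter. It is the *only* exposed cluster there, because deleting any other cluster gives the same pair of sequences as in $\Pi$.

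For $C$ rooted in $(0,T]$, let $h(C)$ be the probability that $C$ is the only exposed cluster of $\Pi+C$. Put $h(C)=0$ otherwise. A union bound over $S$, the iterated Mecke formula and (12) give
$$\mathbb P(E_2)\le\sum_{k\ge2}\int_{\substack{r_1<\dots<r_k\\\operatorname{cost}(S)\le x}}h(C_S)\prod_l\nu_\theta(dC_l)\le e^{cx}\int|C|\,h(C)\,\nu_\theta(dC).$$
By the Mecke formula, Hölder's inequality and (6), the last integral is at most
$$\mathbb E\Big[\mathbf 1_{E_1}\max_{C\in\Pi}|C|\Big]\le\gamma^{1-1/q}\Big(\mathbb E\sum_{C\in\Pi}|C|^q\Big)^{1/q}\lesssim\gamma^{1-1/q}T^{1/q}.$$
Adding $\mathbb P(E_1)$ completes the proof. ∎

### A.5 Privacy without noise: proof of Theorem 2

Let $G_0=|N|$, and for $1\le l\le d$ let $G_l=2|N|+\sum_{k\le T/\Delta}Y_{k,l}$. Release the integers $\lfloor G_l/\sqrt T\rfloor$ for $0\le l\le d$. They determine the average of the $Y_k$ within $O(T^{-1/2})$. By Lemmas 1 and 4, matching this average to $m(\theta)$ has the stated accuracy.

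Adding a cluster with $k\ge1$ observed events increases each $G_l$ by between $k$ and $3k$. Realize $\Pi$ as the first $\mathsf n$ terms of an i.i.d. sequence of clusters, where $\mathsf n$ is an independent Poisson variable with mean of order $T$. Given the sequence, $G_l$ lies in a fixed interval of length $\ell$ for at most $\ell+1$ values of $\mathsf n$. So that interval has probability $O((\ell+1)/\sqrt T)$.

By (6), the cumulants of $|N|$ up to order $q$ are $O(T)$, so its $q$th central moment is $O(T^{q/2})$. Together with Lemma 4 and (6), this shows that with probability $1-O(1/T)$,
$$\max_l|G_l-\mathbb EG_l|\le T^{1/2+1/q}\qquad\text{and}\qquad\max_{C\in\Pi}|C|\le T^{2/q}.$$
On this event, deleting a cluster can change the release only if some $G_l$ lies in one of $O(T^{1/q})$ fixed intervals of length $3T^{2/q}$. The total failure probability is $O(T^{3/q-1/2})$. This is at most $T^{-\kappa}$ because $q>6/(1-2\kappa)$. ∎

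### A.6 Sensitivity analysis: proof of Lemma 3

We first show that $Z\gtrsim K(B)$. Concavity gives $\bar\phi\le\phi$ everywhere and $\phi\le4\bar\phi$ on $[1,B^2]$. Since $\int_0^\infty\min(x^2,4^j)x^{-2}dx=2^{j+1}$, we get $K(B)-1\le8Z$. Also $Z\ge\sum_jw_j=\phi(1)$, and the claim follows.

Let $F$ be the symmetric difference of $N$ and $N'$, and let $k_j$ be the number of scale-$j$ blocks that it meets. By (8), $k_j\le b_*$. This proves the bound on $H$.

Now let $H(N)>0$, and fix a scale and a coordinate. At least three quarters of the $X_I$ lie within $R/4$ of some $x_0$. It follows that
$$\Psi_j\text{ has slope at most }-\tfrac34\text{ on }[x_0-\tfrac{3R}4,\,x_0+\tfrac{3R}4],\qquad\pm\Psi_j(x_0\mp\tfrac{3R}4)\ge\tfrac R8.\tag{13}$$
Replacing $N$ by $N'$ changes $\Psi_j$ uniformly by at most $2Rk_j/n_j$. This is below $R/8$, since $k_j\lesssim T^{1/4}$ and $n_j\gtrsim\sqrt T$. By (13) and monotonicity, $\hat x_j$ moves by at most $8Rk_j/(3n_j)$. Using (8) again,
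$$\|U(N)-U(N')\|_\infty\lesssim\frac1T\sum_jp_j2^jk_j\le\frac1T\Big(2B+\frac2Z\sum_l\bar\phi(t_{l+1}-t_l)\Big)\lesssim\frac1T\Big(B+\frac{L}{K(B)}\Big).$$
The last expression equals $2B/T$. ∎

### A.7 Private estimates: proofs of Theorems 3 and 4

Fix a scale $j$ and a coordinate, and put $V_I=X_I-2^jm(\theta)$. Adding a cluster changes at most $b(C)$ bins, so $\sum_I|\nabla_CX_I|\le2^{-j}b(C)$. Lemma 4, applied to one block, gives $\mathbb E_\theta V_I^4\lesssim1$. In the next two steps, implicit constants do not depend on $R$.

**The margin is large.** Let $f=\sum_I\min(1,16V_I^2/R^2)$. For large $R$, we have $\mathbb Ef\le n_j/16$ and $|\nabla_Cf|\le2^{-j}b(C)$. Lemma 4 and Chernoff's bound give $\mathbb P(f>n_j/8)\le e^{-cn_j}$.

Let $E$ be the event that, at every scale and in every coordinate, at least $7/8$ of the blocks have $|V_I|\le R/4$. Then
$$\mathbb P(E^c)\le e^{-c\sqrt T}\le\gamma/2,\qquad\text{and }H\ge n_J/8\text{ on }E.\tag{14}$$

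**The bias can be inverted.** Let $\rho(x)=x-\psi(x)$. Then $|\rho(x)|\le x^2/R$, and $|\rho'(x)|\le|x|/R$ almost everywhere. For large $R$, the nonincreasing function
$$e\mapsto\mathbb E_\theta\psi(V_I-e)=-e-\mathbb E_\theta\rho(V_I-e)$$
is strictly decreasing on $[-1,1]$ and changes sign there. Let $e_\theta$ be its zero, and put $x_\theta=2^jm(\theta)+e_\theta$. Then $\mathbb E_\theta\Psi_j(x_\theta)=0$ and
$$e_\theta=-\mathbb E_\theta\rho(X_I-x_\theta),\qquad|e_\theta|\lesssim1/R .$$

Put $\delta=2^j|\theta-\theta'|$. We claim that $|e_\theta-e_{\theta'}|\lesssim\delta/R$. This is immediate if $\delta\ge1$. Otherwise $|x_\theta-x_{\theta'}|\lesssim\delta+|e_\theta-e_{\theta'}|\lesssim1$, and we write
$$e_{\theta'}-e_\theta=(\mathbb E_\theta-\mathbb E_{\theta'})\rho(X_I-x_\theta)+\mathbb E_{\theta'}\big[\rho(X_I-x_\theta)-\rho(X_I-x_{\theta'})\big].$$
The first term is $O(\delta/R)$, by (9) and the fourth-moment bound. The second is $O(|x_\theta-x_{\theta'}|/R)$. For large $R$, the part involving $|e_\theta-e_{\theta'}|$ can be absorbed on the left. This proves the claim.

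Each coordinate of $u-m$ is a convex combination of the functions $2^{-j}e_\theta$. So $u-m$ has Lipschitz constant $O(1/R)$. We fix $R$ so large that
$$|u(\theta)-u(\theta')|\ge\tfrac12c_0|\theta-\theta'|.\tag{15}$$

**Privacy.** A coordinate of $\tilde U$ with center $U$ and scale $s$ has log-density $-\log s-3\log(1+|x-U|/s)$. This is $3/s$-Lipschitz in $U$ and $2$-Lipschitz in $\log s$.

For estimator (b), let $N\sim N'$. Lemma 3 gives $|\log\sigma(N)-\log\sigma(N')|\le\epsilon/(4d)$. It also gives $\|U(N)-U(N')\|_\infty\le\sigma(N)$, since $\sigma(N)\ge1$ when $H(N)=0$. Change the center first and then the scale. Each coordinate's log-density moves by at most $\epsilon/(2d)+\epsilon/(2d)$, which proves Theorem 3(b).

For estimator (a), the scale is fixed. The same bound on the centers applies to every cluster deletion on the intersection of $E$ with the event of Lemma 2. This intersection has probability at least $1-\gamma$.

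**Accuracy.** On $E$, statement (13) holds with $x_0=2^jm(\theta)$. So $|\hat x_j-x_\theta|\le\frac43|\Psi_j(x_\theta)|$. By Lemma 4,
$$\mathbb E_\theta\Psi_j(x_\theta)^2\lesssim4^{-j}T/n_j^2\lesssim4^j/T.$$
Hence $\mathbb E_\theta[|U-u(\theta)|\mathbf 1_E]\lesssim T^{-1/2}$.

On $E$ we have $\epsilon H/(4db_*)\gtrsim\epsilon T/(LB^2)$. Under the extra condition of Theorem 4, estimator (b) therefore also has $\sigma=\sigma_0$ on $E$. The noise contributes $O(B/(\epsilon T))$ because $\mathbb E|\zeta|<\infty$. By (15), $|\hat\theta-\theta|\le(4/c_0)|\tilde U-u(\theta)|$. On $E^c$ the error is at most the diameter of $\Theta$, and (14) applies.

**The relation-aware estimator.** For each $j$, count the type-$j$ immigrants in $(0,T-1]$. For each $i$, also count those among them that have no type-$i$ child within one time unit. These counts are Poisson, with means
$$(T-1)\mu_j\qquad\text{and}\qquad(T-1)\mu_j\,\mathbb E\exp\Big(-\alpha_{ij}z\int_0^1g\Big).$$
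The last expectation has derivative in $\alpha_{ij}$ bounded away from zero. So $\theta$ is a Lipschitz function of the means divided by $T-1$. One cluster changes the counts by at most $D+1$ in $\ell_1$. The Laplace mechanism [4], followed by matching the means, gives error $O(T^{-1/2}+1/(\epsilon T))$. ∎

### A.8 Deleting clusters at ladder times

**Lemma 7.** Let $f$ take values in an interval of length $W$, and let $x\ge2$. Suppose that outside a set $\mathcal B$ of configurations, deleting any family rooted in $(0,T]$ with cost at most $x$ changes $f$ by at most $\epsilon$. Let $\mathcal A$ be a shift-invariant set of clusters whose roots arrive at rate $\lambda$, and let $\mathcal A_T$ consist of its members rooted in $(0,T]$. Then
$$\Big|\mathbb E\sum_{C\in\Pi\cap\mathcal A_T}\nabla^-_Cf\Big|\le c\,\epsilon\sqrt\lambda\,T\Big(\frac1B+\frac{K(B)}x\Big)+W\,\mathbb E\big[|\Pi\cap\mathcal A_T|\,\mathbf 1_{\mathcal B}(\Pi)\big].$$

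*Proof.* We may assume $\lambda>0$. Note that $\lambda\le\sum_i\mu_i\lesssim1$. A *state* is a pair $(\omega,C)$ with $C\in\omega\cap\mathcal A_T$. Define a measure on states by
$$\mathsf Q(h)=\mathbb E\sum_{C\in\Pi\cap\mathcal A_T}h(\Pi,C).$$
It has mass $\lambda T$, and we must bound $|\mathsf Q(\nabla^-f)|$.

*Step 1: a deletion chain.* Let $\Xi$ be an independent Poisson process of rate $\lambda$ on $(0,T]$. Let $X(r,t]$ be the number of roots of $\omega\cap\mathcal A_T$ in $(r,t]$, minus the number of points of $\Xi$ there. Let $C^+(r)$ be the cluster rooted at the first $t\in(r,T]$ with $X(r,t]=1$, if there is one.

From a state $(\omega,C)$ with root time $r$, draw a fresh $\Xi$ and move to $(\omega-C,C^+(r))$. Stop if $C^+(r)$ does not exist. Call this sub-Markov kernel $\mathsf P$.

*Step 2: $\mathsf{QP}\le\mathsf Q$.* Let $h\ge0$, and count terms as zero when $C^+(r)$ does not exist. Apply the Mecke formula to $\Pi$ and then to $\Xi$. Since $C^+(r)$ depends on $\Xi$ only after time $r$,
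$$\mathsf{QP}(h)=\lambda\int_0^T\mathbb E\,h(\Pi,C^+(r))\,dr=\mathbb E\sum_{r\in\Xi}h(\Pi,C^+(r)).$$
The map $r\mapsto C^+(r)$ is almost surely injective on the points of $\Xi$ where it is defined. Indeed, suppose that $r<r'$ in $\Xi$ have the same passage time $t>r'$. Then $X(r,r']=0$. The walk jumps down at $r'$, so it equaled $1$ just before $r'$. This contradicts the minimality of $t$. Hence $\mathsf{QP}(h)\le\mathsf Q(h)$.

*Step 3: decomposition into trajectories.* The measure $\mathsf Q_0=\mathsf Q-\mathsf{QP}$ is nonnegative. Every move deletes a cluster from a finite configuration, so the mass of $\mathsf{QP}^k$ tends to zero. Therefore
$$\mathsf Q=\sum_{k\ge0}\mathsf Q_0\mathsf P^k.\tag{16}$$
Thus integrating against $\mathsf Q$ is the same as summing along a trajectory started from $\mathsf Q_0$.

Under $\mathsf Q$, the configuration $\omega-C$ is Poisson. The time to the next selected root is therefore distributed as $\tau$, the first passage time to $1$ of the difference of two independent rate-$\lambda$ Poisson processes. The chain stops when $\tau>T-r$. By reflection, $\mathbb P(\tau>t)$ equals the probability that this difference lies in $\{-1,0\}$ at time $t$. Hence
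$$\mathbb P(\tau>t)\lesssim(\lambda t)^{-1/2},\qquad\mathsf Q_0(1)=\lambda\int_0^T\mathbb P(\tau>t)\,dt\lesssim\sqrt{\lambda T}.\tag{17}$$

*Step 4: grouping the deletions.* Consider a trajectory with root times $r_1<r_2<\cdots$. Cut it greedily into maximal consecutive runs of cost at most $x$. For each run but the last, the terms $1+\phi(r_{l+1}-r_l)$ of the moves leaving its states sum to more than $x-1\ge x/2$. So the number of runs is at most
$$1+\sum_l\min\Big\{1,\ \frac{2(1+\phi(r_{l+1}-r_l))}x\Big\}.$$

Over a run $S$ that starts at configuration $\omega$, the increments $\nabla^-f$ telescope to $f(\omega)-f(\omega-S)$. In absolute value this is at most $\epsilon+W\mathbf 1_{\mathcal B}(\omega)$. Summing over runs and using (16),
$$|\mathsf Q(\nabla^-f)|\le\epsilon\,\mathsf Q_0(1)+\epsilon\lambda T\,\mathbb E\min\Big\{1,\frac{2(1+\phi(\tau))}x\Big\}+W\,\mathsf Q(\mathbf 1_{\mathcal B}).\tag{18}$$

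Concavity gives $\phi'(t)\le\phi(t)/t$. So by (17),
$$1+\mathbb E\phi(\tau\wedge B^2)\le1+\phi(1)+\frac c{\sqrt\lambda}\int_1^{B^2}\frac{\phi(t)}{t^{3/2}}\,dt\lesssim\frac{K(B)}{\sqrt\lambda}.$$
Also $\mathbb P(\tau>B^2)\lesssim1/(B\sqrt\lambda)$. The expectation in (18) is therefore $O\big(\lambda^{-1/2}(1/B+K(B)/x)\big)$. Finally, $\sqrt T\le T/B$ handles the first term of (18). ∎

### A.9 Lower bounds: proofs of Theorems 5 and 6

Let $f(\Pi)\in[0,1]$ be the conditional probability that the test chooses $\theta'$. Then $\mathbb E_\theta f\le0.1$ and $\mathbb E_{\theta'}f\ge0.9$. By (9), $|\theta-\theta'|\gtrsim T^{-1/2}$. It remains to prove the privacy term, and we begin with a relation-unaware test.

A deletion that respects $\approx_\epsilon$ changes $f$ by at most $\epsilon$. The same is true of any clipped version of $f$. Our choice of $q$ ensures that
$$\varepsilon_0:=1-\frac4q-\frac1{2\kappa}>0,\qquad\text{and so}\qquad\sqrt T\,\gamma^{1-4/q}\le\gamma^{\varepsilon_0}.\tag{19}$$

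**Step 1: concentration.** Let $\operatorname{med}(\vartheta)$ be a median of $f$ under $\vartheta\in\Theta$, and put $W_0=c_4\epsilon\sqrt T$. Apply Lemma 6 to $f$ clipped to within $W_0$ of this median. A median minimizes mean absolute deviation. So Definition 1 and Hölder's inequality give
$$\mathbb E_\vartheta\min\{|f-\operatorname{med}(\vartheta)|,W_0\}\le c\sqrt T\,\big(\epsilon+W_0\gamma^{1-1/q}\big)\le W_0/10.\tag{20}$$
The last inequality holds for large $c_4$ and $T$, by (19).

**Step 2: clipped means move slowly.** Let $\bar f$ be $f$ clipped to any interval of length $W\le10W_0$. We claim that
$$|\mathbb E_\vartheta\bar f-\mathbb E_{\vartheta'}\bar f|\le c_5\,\frac{\epsilon T}B\,|\vartheta-\vartheta'|\qquad(\vartheta,\vartheta'\in\Theta).\tag{21}$$
By (10), it suffices to bound $\mathbb E\sum_Cs(C)\nabla^-_C\bar f$ uniformly on $\Theta$, where $s$ is the score in a unit direction.

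Take $x=\eta L$ for a small constant $\eta$, and let $\mathcal B$ be the exceptional set of Theorem 1. Since $T\le\gamma^{-2}$, we have $\mathbb P(\mathcal B)\lesssim\gamma^{1-3/q-c\eta}$.

For clusters rooted in $(0,T]$, write
$$s=\int_0^\infty\big(\mathbf 1\{s>t\}-\mathbf 1\{s<-t\}\big)\,dt$$
and apply Lemma 7 to each level set. The rates of these sets are $O((1+t)^{-4})$, so their square roots are integrable in $t$. Also $K(B)/x=1/(\eta B)$.

For clusters rooted before the observation window, use $|\nabla_C^-\bar f|\le\epsilon+W\mathbf 1_{\mathcal B}$ and (7). Together these give
$$\Big|\mathbb E\sum_{C\in\Pi}s(C)\nabla^-_C\bar f\Big|\lesssim\frac{\epsilon T}{\eta B}+\epsilon T^{1-a}+W\,\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_{C\in\Pi}\|C\|\Big].$$

The second term is at most $\epsilon T/B$, because $B\le T^a$. By (6), the sum $\sum_C\|C\|$ has $L^q$ norm $O(T)$. By Hölder's inequality and (19), the third term is at most
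$$c\,\epsilon\sqrt T\cdot T\gamma^{1-4/q-c\eta}\le c\,\epsilon T\gamma^{\varepsilon_0-c\eta}.$$
Choose $\eta$ so that the last exponent is at least $\varepsilon_0/2$. Since $\gamma^{\varepsilon_0/2}\lesssim1/L\le1/B$, this proves (21).

**Step 3: medians move slowly.** If $W_0\ge1/10$, then (21) applies to $f$ itself and gives $|\theta-\theta'|\gtrsim B/(\epsilon T)$. So assume $W_0<1/10$, and put $d_0=W_0B/(2c_5\epsilon T)$.

Suppose that $|\vartheta-\vartheta'|\le d_0$ and $\operatorname{med}(\vartheta')\ge\operatorname{med}(\vartheta)+W_0$. Clip $f$ to $[\operatorname{med}(\vartheta),\operatorname{med}(\vartheta)+W_0]$. By (20), its two means differ by at least $0.8W_0$. By (21), they differ by at most $W_0/2$, a contradiction.

Medians at parameters within $d_0$ of each other therefore differ by less than $W_0$. Subdividing the segment from $\theta$ to $\theta'$ gives
$$|\operatorname{med}(\theta')-\operatorname{med}(\theta)|\le W_0+2c_5\frac{\epsilon T}B|\theta-\theta'|.$$
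Markov's inequality gives $\operatorname{med}(\theta)\le0.2$ and $\operatorname{med}(\theta')\ge0.8$. Hence $|\theta-\theta'|\ge B/(4c_5\epsilon T)$.

**Relation-aware tests.** Step 1 is unchanged. In Step 2, let $\mathcal B$ be the exceptional set of Definition 1, and bound every increment by $\epsilon+W\mathbf 1_{\mathcal B}$. The resulting bound is $O(\epsilon T+WT\gamma^{1-1/q})=O(\epsilon T)$. This is (21) with $1$ in place of $B$, and Step 3 applies as before. Theorem 5 is proved. ∎

**Proof of Theorem 6.** The upper bounds follow from Theorem 4 and the boundedness of $\Theta$.

For the lower bounds, choose two interior points of $\Theta$ that differ in a single entry. Let their distance $\xi$ be a small constant times the claimed rate. Suppose a private estimator of that entry has expected error at most $\xi/20$ at both points. Thresholding it at the midpoint gives a private test with both error probabilities at most $1/10$, contrary to Theorem 5. ∎
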